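# STABILITY OF HUYGENS' PRINCIPLE FOR SET VALUED FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Let $A$ be a continuous function on $[0,1]$ whose values are nonvoid compact subsets of the unit ball of euclidean $n$-space $E^n$. If $A(t)=A(0)+\int_0^tF(\tau)\,d\tau$ for a measurable, integrably bounded, compact set valued $F$, then $A$ obeys Huygens' principle: each of its values is the sum of any earlier value and a convex set. Suppose that this principle is known to hold only to within $\varepsilon$ in the Hausdorff metric. How far can $A$ be, uniformly in $t$, from the functions of the stated form?**

**We answer this question, up to absolute constant factors, for all $n$ and all $0<\varepsilon\le 1/9$. The greatest possible distance is of order $\varepsilon$ on the line, of order $\varepsilon\log(1/\varepsilon)$ in the plane, and of order $\min\{n^{1/4}\varepsilon^{1/2},\varepsilon^{1/3}\}$ when $n\ge3$. In particular, the principle is stable uniformly in the dimension, with best exponent $1/3$.**

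Bridgland [5] associates with a set valued function $F$ on $I=[0,1]$ its trajectory integral $\mathscr S_I(F)$, which consists of the primitives, vanishing at $0$, of the summable selections of $F$. Its cross sections

$$G(t;F)=\{x(t)\mid x\in\mathscr S_I(F)\}=\int_0^tF(\tau)\,d\tau$$

are integrals in the sense of Aumann [2]. Thus

$$A(t)=A(0)+G(t;F) \tag{1}$$

is the region reached at time $t$ by a disturbance which starts from $A(0)$ and spreads with velocities in $F$. For $s\le t$ there is then a convex "wavelet" $C_{s,t}$ such that

$$A(t)=A(s)+C_{s,t}. \tag{2}$$

Bridgland's Huygens derivative is the infinitesimal form of (2), and by [5, Th. 5.1] it recovers the convex hull of $F$ almost everywhere from the cross sections.

When the regions $A(t)$ are known only to within a fixed tolerance, no derivative can be taken, but (2) can still be tested for each pair of times. The wavelets which pass these tests need not fit together, and a long sum of them may accumulate a large error. It is therefore natural to ask whether a single $F$ accounts for all the regions, and how accurately. Let $\omega_n(\varepsilon)$ be the largest error which may have to be admitted in (1) when (2) holds to within $\varepsilon$, the function $A$ being continuous with values in the unit ball (Definition 1.1). We shall prove that, for $0<\varepsilon\le1/9$,

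$$
\omega_n(\varepsilon)\asymp
\begin{cases}
\varepsilon, & n=1,\\
\varepsilon\log(1/\varepsilon), & n=2,\\
\min\{n^{1/4}\varepsilon^{1/2},\ \varepsilon^{1/3}\}, & n\ge3,
\end{cases} \tag{3}
$$

where $\asymp$ means that the ratio of the two members lies between positive absolute constants. The values of $A$ need not be convex, and no bound is imposed on its modulus of continuity.

The exact problem has a substantial literature. Integration and differentiation of set valued functions were related by Hukuhara [7], Hermes [6] and Bridgland [5], and Artstein [1] gave necessary and sufficient conditions for a compact set valued function to be an indefinite integral. Papageorgiou [9] carried the study of trajectory integrals into Banach spaces, and Michta and Motyl [8] have treated related representation questions. These results give no estimate when (2) holds approximately. The first line of (3) amounts to the known fact that an approximately increasing real function is close to an increasing one (see, e.g., [3, Corollary 10]). So far as we know, the other two lines are new. For a single sum, Berberich, Halperin, Kerber and Pogalnikova [4] give algorithms which decide whether a polygon has a given disc as an approximate summand. It is also classical that indecomposable convex bodies are dense when $n\ge3$ ([12], [11, § 3.2]), a fact which suggested the example in § 4.

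The argument is arranged as follows. In § 1 we reduce the problem to one about finite sequences of convex sets. The planar upper bound, which is the most delicate part, is proved by duality in § 2. The same proof shows that an approximate summand of a plane convex set is close to a true summand, with a linear estimate and an absolute constant (Theorem 2.2). In § 3 we show that the logarithm cannot be removed, by adapting a device from the theory of irregularities of distribution ([10], [13]). In § 4 sums of thin tetrahedra supply the lower bound in higher dimensions. These results are assembled in § 5, where Theorem 5.1 gives (3) with explicit constants.

## 1. Algebraic and metric preliminaries.

We follow the notation of [5] for the most part. The scalar product in $E^n$ is $a\circ b$. The class of nonvoid compact subsets of $E^n$ is $\Omega^n$, the class of its convex members is $\Gamma^n$, the Hausdorff metric is $\rho$, and $\|A\|=\rho(A,\{0\})$. The support function of $A$ is $h_A(p)=\max\{p\circ a\mid a\in A\}$. It is additive in $A$, and for convex sets $\rho(A,B)$ is the maximum of $|h_A-h_B|$ on the unit sphere.

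We use two further facts. First [5, Lemma 1.3], for $A,B,C\in\Omega^n$,

$$\rho(A+B,A+C)\le\rho(B,C),\quad\text{with equality if } B,C\in\Gamma^n. \tag{4}$$

Second [5, Lemma 3.3 and § 5], if $F:I\to\Omega^n$ is measurable and integrably bounded, then its integrals over subintervals belong to $\Gamma^n$ and are additive over adjacent subintervals.

**DEFINITION 1.1.** For $A,B\in\Omega^n$ let

$$\delta(A,B)=\min\{\rho(A+C,B)\mid C\in\Gamma^n\};$$

the minimum exists by Blaschke's selection theorem. For a function $A:I\to\Omega^n$ let

$$\delta(A)=\sup_{s\le t}\delta(A(s),A(t)),\qquad d(A)=\inf_F\,\sup_{t\in I}\rho\big(A(t),A(0)+G(t;F)\big),$$

the infimum being over all measurable, integrably bounded $F:I\to\Omega^n$. We call $\delta(A)$ the *Huygens defect* of $A$. Finally, $\omega_n(\varepsilon)$ is the supremum of $d(A)$ over all continuous $A:I\to\Omega^n$ such that $\|A(t)\|\le1$ on $I$ and $\delta(A)\le\varepsilon$.

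**DEFINITION 1.2.** A *string of length $N$* is a sequence $K=(K_0,\dots,K_N)$ in $\Gamma^n$ with $K_0=\{0\}$. A string $L$ is a *chain* if $L_j=L_{j-1}+D_j$ for each $j\ge1$, with *increments* $D_j\in\Gamma^n$. We set

$$\|K\|=\max_j\|K_j\|,\qquad \delta(K)=\max_{i\le j}\delta(K_i,K_j),\qquad d(K)=\inf_L\max_j\rho(K_j,L_j),$$

where $L$ ranges over the chains of length $N$.

These three quantities are positively homogeneous, and they are unaltered when the last term of $K$ is repeated.

**LEMMA 1.1.** (i) *If $K$ is a string with $\|K\|\le1$ and $\delta(K)\le\varepsilon$, then $\omega_n(\varepsilon)\ge d(K)$.*

(ii) *Let $0<\varepsilon\le1$, and let $A:I\to\Omega^n$ be continuous, with $\|A(t)\|\le1$ on $I$ and $\delta(A)\le\varepsilon$. Then there is a string $K$ with $\|K\|\le1$, $\delta(K)\le\varepsilon$ and*

$$d(A)\le3d(K)+5\varepsilon.$$

*Proof.* (i) We may suppose $N\ge1$. Put $A(j/N)=K_j$ and interpolate linearly; equivalently,

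$$h_{A(t)}=\int_0^1h_{K_{\lfloor Nt+\xi\rfloor}}\,d\xi.$$

Then $A$ is continuous and $\|A(t)\|\le1$. If $s\le t$, then $\lfloor Ns+\xi\rfloor\le\lfloor Nt+\xi\rfloor$ for every $\xi$. Averaging the minimizing sets $C$ for these pairs of indices gives $\delta(A(s),A(t))\le\varepsilon$. For each $F$ the sets $G(j/N;F)$ form a chain, and so $d(A)\ge d(K)$.

(ii) Choose $N$ so that, with $t_j=j/N$, we have $\rho(A(t),A(t_j))\le\varepsilon$ on $[t_j,t_{j+1}]$. Choose $K'_j\in\Gamma^n$ such that $K'_0=\{0\}$ and $\rho(A(0)+K'_j,A(t_j))\le\varepsilon$. By (4) and the triangle law,

$$\|K'\|\le3,\qquad\delta(K')\le3\varepsilon,\qquad\rho(K'_j,K'_{j+1})\le3\varepsilon.$$

Let $L$ be a chain with increments $D_j$ and with $\rho(K'_j,L_j)\le\lambda$ for all $j$. Let $F$ be a step function equal to $ND_{j+1}$ on $[t_j,t_{j+1})$. On $[t_j,t_{j+1}]$ the set $G(t;F)$ is a convex combination of $L_j$ and $L_{j+1}$, and hence lies within $\lambda+3\varepsilon$ of $K'_j$. Therefore $\rho(A(t),A(0)+G(t;F))\le\lambda+5\varepsilon$. The string $K=\frac13K'$ has the required properties. ∎

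**LEMMA 1.2.** *A string of length $N$ satisfies $d(K)\le N\delta(K)$. If $n=1$, it satisfies $d(K)\le\delta(K)$.*

*Proof.* For the first assertion, take as increments the sets which realize $\delta(K_{j-1},K_j)$. For the second, let $w_j$ be the length of the interval $K_j$, so that $w_j\ge w_i-2\delta(K)$ when $i\le j$. The intervals $L_j$, concentric with $K_j$ and of length $\max_{i\le j}w_i$, form a chain within $\delta(K)$ of $K$. ∎

The next lemma replaces a bounded string by a short one.

**LEMMA 1.3.** *Let $\|K\|\le1$ and $\delta(K)\le\varepsilon$, and let $k$ be a positive integer with $k\varepsilon\le1$. There is a string $K'$ of length less than $k$ such that $\delta(K')\le\varepsilon$ and*

$$d(K)\le d(K')+\varepsilon+\eta,\qquad\text{where }\ \eta=4\min\{k^{-1/2},\ \sqrt{2n}/k\}.$$

*Proof.* Let $C_{ij}$ realize $\delta(K_i,K_j)$, with $C_{ii}=\{0\}$. Put $j_0=0$ and, for as long as possible, let $j_{r+1}$ be the least $j>j_r$ for which $\operatorname{diam}C_{j_rj}>\eta$. Let $K'=(K_{j_0},K_{j_1},\dots)$.

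Suppose that $j_k$ is defined. The sum of the sets $C_{j_{r-1}j_r}$, $1\le r\le k$, is within $k\varepsilon\le1$ of $K_{j_k}$, and so has diameter at most $4$. The $r$th summand contains two points whose difference $v_r$ has norm greater than $\eta$. It follows that $\|\sum\pm v_r\|\le4$ for every choice of signs. Averaging the squares gives $k\eta^2<16$. It also follows that $\sum|v_r\circ p|\le4\|p\|$ for all $p$, and integration with respect to the standard Gaussian measure gives $k\eta\sqrt{2/\pi}<4\sqrt n$. Together these inequalities contradict the definition of $\eta$. Thus $K'$ has length less than $k$.

Now let $L'$ be a chain within $\lambda$ of $K'$. Given $j$, let $j_r$ be the last selected index not exceeding $j$, choose $x_j\in C_{j_rj}$, and put $L_j=L'_r+\{x_j\}$. Translations can be absorbed into the increments, so $L$ is a chain. Since $\operatorname{diam}C_{j_rj}\le\eta$, we have $\rho(K_j,L_j)\le\varepsilon+\eta+\lambda$. ∎

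## 2. Approximation by chains in the plane.

In this section and the next, functions of $\theta$ are real and have period $2\pi$, and integrals without limits extend over a period. We put $u(\theta)=(\cos\theta,\sin\theta)$ and write $h_C(\theta)$ for $h_C(u(\theta))$. The pairing of a function or measure with a continuous function is $\langle\cdot,\cdot\rangle$, and $\|\cdot\|_1$ denotes the $L^1$ norm or the total variation.

Let $\Lambda f=f+f''$, in the sense of distributions. We recall that a continuous periodic function $h$ is the support function of a member of $\Gamma^2$ if and only if $\Lambda h$ is a nonnegative measure. Suppose that $g$ is continuous and nonnegative and that $\Lambda g$ is a measure. Then $\langle\Lambda g,h_C\rangle=\langle g,\Lambda h_C\rangle\ge0$ for all $C\in\Gamma^2$, as one sees by smoothing $h_C$. Consequently, for such $g$,

$$\langle\Lambda g,h_B-h_A\rangle\ge-\delta(A,B)\,\|\Lambda g\|_1,\qquad A,B\in\Gamma^2. \tag{5}$$

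We shall express any functional which separates a string from the chains as a sum of functionals of the type (5). To do so we must solve $\Lambda f=\varphi$ by nonnegative functions which depend on $\varphi$ in a Lipschitz manner. The solution is determined only up to a term $z\circ u$, and the first lemma governs the choice of $z$. It employs the familiar exponential smoothing of a minimum.

**LEMMA 2.1.** *For each continuously differentiable $f$ there is a unique $z(f)\in E^2$ such that*

$$\int u\,\exp\big(z(f)\circ u-f\big)\,d\theta=0.$$

*Moreover, $z(0)=0$, and $\|z(f+g)-z(f)\|\le\pi\|g'\|_\infty$ for every continuously differentiable $g$.*

*Proof.* The function $z\mapsto\int\exp(z\circ u-f)\,d\theta$ has a positive definite Hessian and tends to infinity with $\|z\|$. It therefore has exactly one critical point, and this is $0$ when $f=0$.

By the implicit function theorem, $z(\tau)=z(f+\tau g)$ is continuously differentiable. Fix $\tau$ and put $w=\exp(z(\tau)\circ u-f-\tau g)$. Then

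$$\int uw\,d\theta=0,\qquad\int u\,(\dot z\circ u-g)\,w\,d\theta=0.$$

Choose orthonormal coordinates in which $\int u_1u_2w\,d\theta=0$. Let $g_+$ and $g_-$ be the values of $g$ at the points where $u_2=1$ and $u_2=-1$, and put

$$\tilde g=\tfrac12(1+u_2)(g-g_+)+\tfrac12(1-u_2)(g-g_-).$$

The difference $g-\tilde g$ is a linear combination of $1$ and $u_2$, and both of these are orthogonal to $u_1w$. Hence

$$\dot z_1\int u_1^2w\,d\theta=\int u_1\tilde g\,w\,d\theta.$$

Write $u_2=\cos\alpha$ with $0\le\alpha\le\pi$, so that $|u_1|=\sin\alpha$. Since $\alpha\le\pi\sin\frac\alpha2$ and $\pi-\alpha\le\pi\cos\frac\alpha2$, we have

$$
\begin{aligned}
|\tilde g|&\le\|g'\|_\infty\big(\alpha\cos^2\tfrac\alpha2+(\pi-\alpha)\sin^2\tfrac\alpha2\big)\\
&\le\pi\|g'\|_\infty\sin\tfrac\alpha2\cos\tfrac\alpha2\,\big(\cos\tfrac\alpha2+\sin\tfrac\alpha2\big)\le\frac{\pi}{\sqrt2}\|g'\|_\infty|u_1|.
\end{aligned}
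$$

Thus $|\dot z_1|\le\pi\|g'\|_\infty/\sqrt2$. The same argument applies to $\dot z_2$, so $\|\dot z\|\le\pi\|g'\|_\infty$. Integration over $0\le\tau\le1$ gives the result. ∎

**DEFINITION 2.1.** A trigonometric polynomial $\varphi$ is *admissible* if $\langle\varphi,h_C\rangle\ge0$ for every $C\in\Gamma^2$.

**LEMMA 2.2.** *If $\varphi_1,\dots,\varphi_N$ are admissible, there are nonnegative trigonometric polynomials $f_1,\dots,f_N$ such that, for all $i$ and $j$,*

$$\Lambda f_j=\varphi_j,\qquad\|f_i-f_j\|_\infty\le(1+\pi)\|\varphi_i-\varphi_j\|_1.$$

*Proof.* For continuous $\varphi$ with $\int u\varphi\,d\theta=0$, put

$$(R\varphi)(\theta)=\int_0^\theta\sin(\theta-\tau)\varphi(\tau)\,d\tau.$$

This function is periodic and satisfies $\Lambda R\varphi=\varphi$. Both it and its derivative are bounded by $\|\varphi\|_1$, and it is a trigonometric polynomial if $\varphi$ is one. Taking $C$ to be a point in Definition 2.1 shows that $R$ applies to each $\varphi_j$.

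For $\beta>0$ let

$$z_j^\beta=\beta^{-1}z(\beta R\varphi_j),\qquad f_j^\beta=R\varphi_j-z_j^\beta\circ u.$$

By Lemma 2.1, $\|z_j^\beta\|\le\pi\|\varphi_j\|_1$ and $\|z_i^\beta-z_j^\beta\|\le\pi\|\varphi_i-\varphi_j\|_1$. Let $\beta\to\infty$ through a sequence along which all the $z_j^\beta$ converge. The $f_j^\beta$ then converge uniformly to trigonometric polynomials $f_j$ which satisfy the two displayed conditions of the lemma.

It remains to prove that $f_j\ge0$. The positive function $w=\exp(-\beta f_j^\beta)$ satisfies $\int uw\,d\theta=0$. Hence $Rw$ is a support function, and

$$\langle f_j^\beta,w\rangle=\langle f_j^\beta,\Lambda Rw\rangle=\langle\varphi_j,Rw\rangle\ge0.$$

Now $w\ge1$ where $f_j^\beta\le0$, and $x\exp(-\beta x)\le1/\beta$ for $x\ge0$. The negative and positive parts of $f_j^\beta$ therefore satisfy

$$\int(f_j^\beta)_-\,d\theta\le\int(f_j^\beta)_-w\,d\theta\le\int(f_j^\beta)_+w\,d\theta\le2\pi/\beta.$$

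Passing to the limit gives $f_j\ge0$. ∎

**LEMMA 2.3.** *With the notation of Lemma 2.2, let $J$ be a set of consecutive indices, and put*

$$f_J=\min_{j\in J}f_j,\qquad V(J)=\sum_{j,\,j+1\in J}\|\varphi_j-\varphi_{j+1}\|_1.$$

*For each $i\in J$, $\Lambda(f_J-f_i)$ is a measure of total variation at most $29V(J)$.*

*Proof.* Two distinct trigonometric polynomials agree at only finitely many points of a period. The circle is therefore divided into finitely many arcs, on each of which $f_J$ equals one of the $f_j$. Since $f_J$ is a minimum, its derivative can jump only downward. Thus $\Lambda(f_J-f_i)$ consists of nonpositive atoms together with a density which, on each arc, is $\varphi_j-\varphi_i$ for some $j\in J$. This density is at most $\sum_{j,j+1\in J}|\varphi_j-\varphi_{j+1}|$, so the positive part of the measure has mass at most $V(J)$.

The signed total mass is $\int(f_J-f_i)\,d\theta$, which is at least $-2\pi(1+\pi)V(J)$ by Lemma 2.2. The total variation is twice the mass of the positive part minus the signed total mass. It is therefore at most $(2+2\pi+2\pi^2)V(J)\le29V(J)$. ∎

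**THEOREM 2.1.** *If $K$ is a string in $\Gamma^2$ of length at most $2^m$, where $m$ is a nonnegative integer, then*

$$d(K)\le(87m+30)\,\delta(K).$$

*Proof.* We may suppose that the length is $N=2^m$ and that $d(K)>0$. Write $h_j=h_{K_j}$, and fix $\lambda<d(K)$.

Consider the space of $N$-tuples of continuous periodic functions, with the maximum norm. The tuples $(h_{L_1},\dots,h_{L_N})$ arising from chains form a convex cone, whose distance from $(h_1,\dots,h_N)$ is $d(K)$. By the Hahn–Banach theorem there is an $N$-tuple of measures, of total norm at most $1$, which is nonnegative on the cone and takes the value $-d(K)$ at $(h_1,\dots,h_N)$. The cone is invariant under rotations. Hence the Fejér means of these measures, of any common order, are again nonnegative on it. Taking the order large, we obtain trigonometric polynomials $\mu_j$ which define a functional nonnegative on the cone and satisfy

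$$\sum_j\|\mu_j\|_1\le1,\qquad\sum_j\langle\mu_j,h_j\rangle<-\lambda. \tag{6}$$

Put $\varphi_j=\mu_j+\dots+\mu_N$. Testing on chains whose only nonzero increment is the $j$th shows that $\varphi_j$ is admissible. Let $f_j$, $f_J$ and $V(J)$ be as in Lemmas 2.2 and 2.3.

Bisect $J_0=\{1,\dots,N\}$ repeatedly, obtaining $m$ further generations of intervals. Put $g_{J_0}=f_{J_0}$, and for every other interval $J$, with parent $\hat J$, put $g_J=f_J-f_{\hat J}$. Then

$$g_J\ge0,\qquad f_j=\sum_{J\ni j}g_J.$$

Lemma 2.3 gives $\|\Lambda g_{J_0}\|_1\le29V(J_0)+\|\varphi_N\|_1\le30$. Applied to $J$ and $\hat J$ with a common index $i\in J$, it also gives

$$\|\Lambda g_J\|_1\le29\big(V(J)+V(\hat J)\big).$$

Since $\varphi_j-\varphi_{j+1}=\mu_j$, the sum of $V(J)$ over any one generation is at most $1$. Each parent occurs twice, so

$$\sum_J\|\Lambda g_J\|_1\le30+87m.$$

Finally, write $J=\{a(J)+1,\dots,b(J)\}$. Summation by parts and (5) yield

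$$
\begin{aligned}
\sum_j\langle\mu_j,h_j\rangle&=\sum_j\langle\Lambda f_j,h_j-h_{j-1}\rangle\\
&=\sum_J\langle\Lambda g_J,h_{b(J)}-h_{a(J)}\rangle\ge-(87m+30)\,\delta(K).
\end{aligned}
$$

By (6), $\lambda<(87m+30)\delta(K)$. As $\lambda<d(K)$ was arbitrary, the theorem follows. ∎

For a single sum, the larger set can be kept fixed.

**THEOREM 2.2.** *Let $A_1,A_2,B\in\Gamma^2$ satisfy $\rho(A_1+A_2,B)\le\varepsilon$. Then $B=A_1'+A_2'$ for some $A_1',A_2'\in\Gamma^2$ with*

$$\rho(A_1,A_1')\le29\varepsilon,\qquad\rho(A_2,A_2')\le30\varepsilon.$$

*Proof.* Apply the preceding argument to the string $(\{0\},A_1,B)$, using the norm $\max\{\|x_1\|_\infty,M\|x_2\|_\infty\}$ on pairs of functions, where $M>0$. The separating polynomials now satisfy $\|\mu_1\|_1+M^{-1}\|\mu_2\|_1\le1$. Thus $V(J)\le1$ for $J=\{1,2\}$. Moreover,

$$\langle\mu_1,h_{A_1}\rangle+\langle\mu_2,h_B\rangle=\langle\Lambda f_J,h_B\rangle+\langle\Lambda(f_1-f_J),h_{A_1}\rangle+\langle\Lambda(f_2-f_J),h_B-h_{A_1}\rangle.$$

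The first two terms on the right are nonnegative, and the third is at least $-29\varepsilon$ by (5) and Lemma 2.3. The distance to the cone is therefore at most $29\varepsilon$, and there is a chain with

$$\max\{\rho(L_1,A_1),\ M\rho(L_2,B)\}\le29\varepsilon+M^{-1}.$$

Letting $M\to\infty$ and applying Blaschke's theorem to the two increments, we obtain $B=A_1'+A_2'$ with $\rho(A_1,A_1')\le29\varepsilon$. The remaining estimate follows from (4). ∎

## 3. Necessity of the logarithm.

In the following example a large disc is exchanged, a little at a time, for regular polygons. Polygons with few sides are added often, and those with many sides seldom. We show that the oscillation of the error of any approximating chain gains a fixed amount with each doubling of the time scale. This way of accumulating oscillation comes from Schmidt's lower bound for the discrepancy of a sequence [10]; see also Tijdeman and Wagner [13].

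**THEOREM 3.1.** *For each integer $m\ge1$ there is a string $K$ in $\Gamma^2$, of length $2^m$, such that*

$$\|K\|\le3\cdot9^m,\qquad\delta(K)\le7,\qquad d(K)\ge m/3.$$

*Proof.* (*Construction.*) Let $S$ be the unit disc and let $\Theta_k=2\pi3^{-k}\mathbb Z$. For $k\ge1$ let $P_k$ be the regular polygon with vertices $u(\theta)$, $\theta\in\Theta_k$. Then

$$\rho(P_k,S)=1-\cos(\pi3^{-k})\le5\cdot9^{-k}.$$

For $1\le r<2^m$ define the *level* $k(r)$ by the condition that $r$ be an odd multiple of $2^{k(r)-1}$, and put $c_r=9^{k(r)}$. With $r$ always in this range, let

$$Q_j=\Big(\sum_{r>j}c_r\Big)S+2\sum_{r\le j}c_rP_{k(r)},\qquad0\le j<2^m,$$

and let $K=(\{0\},Q_0,\dots,Q_{2^m-1})$.

Fix $i<j$, and let $k$ be the highest level among $i+1,\dots,j$. These integers include no multiple of $2^k$, so at most $2^{k-l}$ of them have level $l$. Hence

$$c:=\sum_{i<r\le j}c_r\le\sum_{l\le k}2^{k-l}9^l<\tfrac97\,9^k.$$

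The case $i=0$, $j=2^m-1$ gives $\|K\|\le3\cdot9^m$. Furthermore,

$$h_{Q_j}-h_{Q_i}=\Big(2\sum_{i<r\le j}c_rh_{P_{k(r)}}-c\,h_{P_k}\Big)+c\,(h_{P_k}-1).$$

The first parenthesis is a support function, since the coefficient of $h_{P_k}$ in it is at least $2\cdot9^k-c>0$. The last term has absolute value at most $45/7<7$. Since also $\delta(\{0\},Q_j)=0$, we have $\delta(K)\le7$.

(*Second differences.*) Let $L$ be a chain within $\lambda$ of $K$, and put $\psi_j=h_{L_{j+1}}-h_{Q_j}$, so that $|\psi_j|\le\lambda$. Let $\gamma_k=2\pi3^{-k-1}$ and

$$\Delta_kf(\theta)=f(\theta+\gamma_k)+f(\theta-\gamma_k)-2\cos\gamma_k\,f(\theta).$$

By sublinearity, $\Delta_kh\ge0$ for every support function $h$. If $l\le k$, the edge normals of $P_l$ occur at odd multiples of $\pi3^{-k}$, whose distance from $\Theta_k$ exceeds $\gamma_k$. Therefore $\Delta_kh_{P_l}=0$ on $\Theta_k$. Also, since $\sin x\ge3x/\pi$ on $[0,\pi/6]$,

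$$\Delta_k1=4\sin^2(\pi3^{-k-1})\ge4\cdot9^{-k}.$$

Now $\psi_r-\psi_{r-1}$ is the sum of a support function and $c_r(1-2h_{P_{k(r)}})$. It follows that

$$\Delta_k(\psi_r-\psi_{r-1})\ge4\cdot9^{k(r)-k}\quad\text{on }\Theta_k,\qquad\text{if }k(r)\le k. \tag{7}$$

(*Growth of the oscillation.*) Divide $\{0,\dots,2^m-1\}$ into blocks of $2^k$ consecutive integers, called blocks of order $k$. For a block $J$ put

$$O_J(\theta)=\max_{j\in J}\psi_j(\theta)-\min_{j\in J}\psi_j(\theta).$$

Let $M_k$ be the maximum, over $\theta\in\Theta_{k+1}$, of the mean of $O_J(\theta)$ over all blocks of order $k$. Then $M_0=0$ and $M_m\le2\lambda$.

Let $J$ have order $k\ge1$, with first half $J'$ and second half $J''$, and let $\theta\in\Theta_k$. Choose $i\in J'$ to minimize $\psi_i(\theta)$ and $j\in J''$ to maximize $\psi_j(\theta)$, and put $U=\psi_j(\theta)-\psi_i(\theta)$. The integers $i+1,\dots,j$ have level at most $k$, and one of them has level exactly $k$. By (7), $\Delta_k(\psi_j-\psi_i)(\theta)\ge4$, and so

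$$O_J(\theta+\gamma_k)+O_J(\theta-\gamma_k)\ge2U\cos\gamma_k+4.$$

On the other hand,

$$O_J(\theta)\ge\max_{r\in J'}\psi_r(\theta)-\min_{r\in J''}\psi_r(\theta)=O_{J'}(\theta)+O_{J''}(\theta)-U.$$

Eliminating $U$, we obtain

$$O_J(\theta+\gamma_k)+O_J(\theta-\gamma_k)+2\cos\gamma_k\,O_J(\theta)\ge2\cos\gamma_k\,\big(O_{J'}(\theta)+O_{J''}(\theta)\big)+4.$$

Choose $\theta\in\Theta_k$ to realize $M_{k-1}$, and average over $J$. The three arguments on the left belong to $\Theta_{k+1}$, so $4M_k\ge4\cos\gamma_k\,M_{k-1}+4$. Consequently

$$2\lambda\ge M_m\ge m\prod_{k\ge1}\cos\gamma_k\ge m\Big(1-\tfrac12\sum_{k\ge1}\gamma_k^2\Big)=m\Big(1-\frac{\pi^2}{36}\Big)\ge\frac{2m}3.\qquad∎$$

## 4. An example in higher dimensions.

A thin tetrahedron may be close to a square, and hence to a sum of two segments. We repeat such tetrahedra many times, using mutually orthogonal planes for the squares but one common direction for the thickness.

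**THEOREM 4.1.** *Let $m,l$ be positive integers with $2m+1\le n$. There is a string $K$ in $\Gamma^n$, of length $2ml$, such that*

$$\|K\|\le2l\sqrt m,\qquad\delta(K)\le\frac1{ml},\qquad d(K)\ge\frac16.$$

*Proof.* Let $a_1,\dots,a_m,b_1,\dots,b_m,e$ be orthonormal, let $s=1/(ml)$, and put

$$X_i=[-a_i,a_i],\qquad Y_i=[-b_i,b_i],\qquad T_i=\operatorname{conv}\{\xi a_i+\zeta b_i+s\xi\zeta e\mid\xi,\zeta=\pm1\}.$$

Then $0\in X_i\subset T_i$ and $\rho(X_i+Y_i,T_i)\le s$. Let $i(1),\dots,i(ml)$ be a list in which each of $1,\dots,m$ occurs $l$ times. Define

$$K_{2r}=T_{i(1)}+\dots+T_{i(r)},\qquad K_{2r-1}=K_{2r-2}+X_{i(r)}.$$

A term of even index is an exact summand of every later term, and $\rho(K_{2r-1}+Y_{i(r)},K_{2r})\le s$. Hence $\delta(K)\le s$. All terms are contained in $K_{2ml}$, and $\|K_{2ml}\|^2\le2ml^2+1\le4ml^2$.

To bound $d(K)$ from below, define for $C\in\Gamma^n$

$$\Phi(C)=2^{-m}\sum_{\sigma\in\{-1,1\}^m}\big(h_C(v_\sigma^+)+h_C(v_\sigma^-)\big),\qquad v_\sigma^\pm=\pm e+s\sum_{i=1}^m\sigma_i(a_i\mp b_i).$$

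The functional $\Phi$ is additive. Since $\|v_\sigma^\pm\|^2=1+2ms^2\le3$, it has Lipschitz constant at most $4$ with respect to $\rho$. Inspection of the four vertices shows that $h_{T_i}(v_\sigma^\pm)=s$. Thus $\Phi(T_i)=2s$ and $\Phi(K_{2ml})=2$.

Fix $i$ and average first over the signs other than $\sigma_i$. By convexity of $h_C$,

$$\Phi(C)\ge\frac12\sum_{\tau=\pm1}\Big(h_C\big(e+s\tau(a_i-b_i)\big)+h_C\big(-e+s\tau(a_i+b_i)\big)\Big).$$

The four vectors on the right can be paired so that their sums are $\pm2sa_i$, or so that their sums are $\pm2sb_i$. Writing $W(C,p)=h_C(p)+h_C(-p)$, we conclude by sublinearity that

$$\Phi(C)\ge s\max\{W(C,a_i),W(C,b_i)\},\qquad1\le i\le m. \tag{8}$$

Let $L$ be a chain within $\lambda$ of $K$, with increments $D_j$. Corresponding widths of $L_j$ and $K_j$ differ by at most $2\lambda$, and widths are additive. Hence

$$W(D_{2r-1},a_{i(r)})\ge2-4\lambda,\qquad W(D_{2r},b_{i(r)})\ge2-4\lambda.$$

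Summing (8) over the $2ml$ increments gives

$$4-8\lambda\le\Phi(L_{2ml})\le\Phi(K_{2ml})+4\lambda=2+4\lambda.$$

Therefore $\lambda\ge1/6$. ∎

**REMARK 4.1.** The same tetrahedra show that Theorem 2.2 has no counterpart in $E^3$, even a qualitative one. Every summand of a simplex is a homothetic copy of it or a point [11, § 3.2]. Every summand of $T_1$ thus has equal widths in the directions $a_1$ and $b_1$. Its distance from $X_1$ is at least $1/2$, however small $s$ may be.

## 5. The modulus of stability.

**THEOREM 5.1.** *Let $0<\varepsilon\le1/9$, and put $\kappa=\min\{n^{1/4}\varepsilon^{1/2},\varepsilon^{1/3}\}$. Then*

(i) $\ \varepsilon/2\le\omega_1(\varepsilon)\le8\varepsilon$;

(ii) $\ \frac1{100}\,\varepsilon\log(1/\varepsilon)\le\omega_2(\varepsilon)\le600\,\varepsilon\log(1/\varepsilon)$;

(iii) $\ \kappa/34\le\omega_n(\varepsilon)\le44\kappa$ *for every* $n\ge3$.

*Proof.* (*Upper bounds.*) By Lemma 1.1 (ii), it suffices to estimate $3d(K)+5\varepsilon$ for strings with $\|K\|\le1$ and $\delta(K)\le\varepsilon$. For $n=1$, Lemma 1.2 gives the bound $8\varepsilon$.

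For $n=2$, apply Lemma 1.3 with $k=\lfloor1/\varepsilon\rfloor$, so that $\eta\le8/k\le16\varepsilon$. Apply Theorem 2.1 to the resulting string with $m=\lceil\log_2(1/\varepsilon)\rceil$. This gives $d(K)\le(87m+47)\varepsilon$. Since $\log(1/\varepsilon)\ge\log9$,

$$\omega_2(\varepsilon)\le(261m+146)\varepsilon\le600\,\varepsilon\log(1/\varepsilon).$$

For $n\ge3$, observe that $\varepsilon\le\kappa\le1$, and take $k=\lfloor\kappa/\varepsilon\rfloor\ge\kappa/(2\varepsilon)$ in Lemma 1.3. If $\kappa=\varepsilon^{1/3}$, then $k^{-1/2}\le\sqrt2\,\kappa$. If $\kappa=n^{1/4}\varepsilon^{1/2}$, then $\sqrt{2n}/k\le2\sqrt2\,\kappa$. In either case $\eta\le12\kappa$. By Lemma 1.2, $d(K)\le k\varepsilon+\eta\le13\kappa$, and hence $\omega_n(\varepsilon)\le44\kappa$.

(*Lower bounds.*) In each case we use Lemma 1.1 (i). For $n=1$ take the string $(\{0\},[-\varepsilon,\varepsilon],\{0\})$, whose defect is $\varepsilon$. Lengths do not decrease along a chain, so a chain within $\lambda$ of this string requires $2\varepsilon-2\lambda\le2\lambda$.

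For $n=2$, let $m=\lfloor\log_9(1/\varepsilon)\rfloor\ge1$ and multiply the string of Theorem 3.1 by $\varepsilon/7$. The result has norm at most $1$ and defect at most $\varepsilon$. Therefore

$$\omega_2(\varepsilon)\ge\frac{m\varepsilon}{21}\ge\frac{\varepsilon\log(1/\varepsilon)}{42\log9}\ge\frac{\varepsilon\log(1/\varepsilon)}{100}.$$

For $n\ge3$, let

$$m=\min\{\lfloor(n-1)/2\rfloor,\ \lfloor\varepsilon^{-2/3}\rfloor\},\qquad l=\lceil m^{-3/4}\varepsilon^{-1/2}\rceil.$$

Then $m\ge\frac14\min\{n,\varepsilon^{-2/3}\}$. Also $m^{-3/4}\varepsilon^{-1/2}\ge1$, so that $l\le2m^{-3/4}\varepsilon^{-1/2}$. Divide the string of Theorem 4.1 by $2l\sqrt m$. The result has norm at most $1$ and defect at most $(2m^{3/2}l^2)^{-1}\le\varepsilon$. Therefore

$$\omega_n(\varepsilon)\ge\frac1{12\,l\sqrt m}\ge\frac{m^{1/4}\varepsilon^{1/2}}{24}\ge\frac{\kappa}{24\sqrt2}\ge\frac\kappa{34}.\qquad∎$$

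**COROLLARY 5.1.** *For $0<\varepsilon\le1/9$ we have $\sup_n\omega_n(\varepsilon)\asymp\varepsilon^{1/3}$. For each $n\ge2$ there are continuous functions $A:I\to\Gamma^n$ with $\delta(A)\le1$ and $d(A)$ arbitrarily large.*

*Proof.* The first assertion is immediate from Theorem 5.1. For the second, multiply the examples giving the lower bounds by $1/\varepsilon$, and let $\varepsilon\to0$. ∎

When only finitely many regions are given, the dependence on the dimension can be stated without any bound on their size.

**COROLLARY 5.2.** *For $N\ge2$, let $c_n(N)$ be the least constant such that $d(K)\le c_n(N)\,\delta(K)$ for every string of length $N$ in $\Gamma^n$. Then*

$$c_1(N)\asymp1,\qquad c_2(N)\asymp\log N,\qquad c_n(N)\asymp N\quad(n\ge3).$$

*Proof.* The upper bounds are Lemma 1.2 and Theorem 2.1. For the lower bounds use, respectively, the one-dimensional example above, Theorem 3.1 with $m=\lfloor\log_2N\rfloor$, and Theorem 4.1 with $m=1$ and $l=\lfloor N/2\rfloor$. Repeat the last term as necessary to reach length $N$. ∎

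*Discussion.* The proof of Lemma 1.1 shows that the upper bounds in Theorem 5.1 remain valid when $F$ is restricted to convex valued step functions. The examples of §§ 3 and 4 yield functions $A$ which are convex valued, start from $\{0\}$, and increase by inclusion; in § 3 the last property holds because $2h_{P_k}\ge1$. Thus, for $n\ge2$, these additional hypotheses do not improve the orders in (3). No attempt has been made to optimize the numerical constants.

## REFERENCES

1. Z. Artstein, *On the calculus of closed set-valued functions*, Indiana Univ. Math. J. **24** (1974), 433–441.
2. R. J. Aumann, *Integrals of set-valued functions*, J. Math. Anal. Appl. **12** (1965), 1–12.
3. R. Badora, T. Kochanek and B. Przebieracz, *Approximate homomorphisms on lattices*, arXiv:1712.03513.
4. E. Berberich, D. Halperin, M. Kerber and R. Pogalnikova, *Deconstructing approximate offsets*, arXiv:1109.2158.
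5. T. F. Bridgland, Jr., *Trajectory integrals of set valued functions*, Pacific J. Math. **33** (1970), 43–68.
6. H. Hermes, *Calculus of set valued functions and control*, J. Math. Mech. **18** (1968), 47–60.
7. M. Hukuhara, *Intégration des applications mesurables dont la valeur est un compact convexe*, Funkcial. Ekvac. **10** (1967), 205–223.
8. M. Michta and J. Motyl, *Set-valued functions of bounded generalized variation and set-valued Young integrals*, arXiv:2011.04285.
9. N. S. Papageorgiou, *Properties of the trajectories of set-valued integrals in Banach spaces*, Bull. Austral. Math. Soc. **41** (1990), 271–281.
10. W. M. Schmidt, *Irregularities of distribution, VII*, Acta Arith. **21** (1972), 45–50.
11. R. Schneider, *Convex bodies: the Brunn–Minkowski theory*, 2nd ed., Cambridge Univ. Press, Cambridge, 2014.
12. G. C. Shephard, *Decomposable convex polyhedra*, Mathematika **10** (1963), 89–95.
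13. R. Tijdeman and G. Wagner, *A sequence has almost nowhere small discrepancy*, Monatsh. Math. **90** (1980), 315–329.
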